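\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{latexsym}

\def\endproof{$\ \ \Box$}
\newcommand{\reals}{{\mathbb R}}
\newcommand{\sgn}{\mathrm{sgn}}

\newtheorem{Th}{Theorem}[section]
\newtheorem{theorem}[Th]{Theorem}
\newtheorem{proposition}[Th]{Proposition}
\newtheorem{lemma}[Th]{Lemma}
\newtheorem{definition}[Th]{Definition}
\newtheorem{remark}[Th]{Remark}

\begin{document}
\title{Local rules for the maximum entropy state}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For any number of observables, we give a modification of Newton's method that uses only the first four moments of the current state and converges to the maximum entropy state from every initial guess, provided the partition function is finite everywhere and the prescribed averages are interior. It needs no line search, no memory and no bound on the observables. It does depend on the basis in which the observables are listed, and we prove that this is unavoidable: with two or more observables, every continuous rule that uses finitely many moments and is independent of the basis fails on some finite problem.
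\end{abstract}

\section{Introduction}

A die is rolled many times, and we are told only the average roll and the average of its square. The maximum entropy principle~\cite{jaynes} selects the distribution of greatest entropy having these two averages. In general there are $d$ observables $a=(a_1,\ldots,a_d)$ with prescribed averages $E\in\reals^d$. The state selected is proportional to $e^{\lambda\cdot a}$, and the work lies in finding the multiplier $\lambda\in\reals^d$.

The natural way to look for it is to start at the uniform state $\bot$, compute a few moments of $a-E$, adjust the probabilities accordingly, and repeat. Newton's method does this with the mean and the covariance. Martin~\cite{martin}, treating one observable, asked whether Newton's method always works and suspected that it does. He then gave a different iteration that provably does, and showed that it exhibits the maximum entropy state as a least fixed point in the Bayesian order. His step size is calculated from the largest and smallest values of the observable.

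The methods we know of that are guaranteed for several observables also use more than a few moments of the current state. Iterative scaling~\cite{dr} and the damped Newton methods of generalized self-concordance (\cite{bach}\cite{sun}) use a global constant of the problem, such as the range of the observables. Line searches try other states before moving, and adaptive methods~\cite{mm} remember earlier ones. There is a good reason for this. An outcome with a huge value and a tiny probability is invisible to the first $k$ moments, yet it can hold nearly all the probability after one step, however short. So no step based on these moments is safe.

Can such steps always lead to the answer anyway? Smale~\cite{smale} asked the corresponding question about `purely iterative' algorithms for the roots of polynomials. McMullen~\cite{mcmullen} proved that no complex rational algorithm is generally convergent in degree four or more, while Shub and Smale~\cite{shubsmale} found one that uses complex conjugation. The maximum entropy problem turns out to have a pair of answers of the same kind.

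\begin{enumerate}
\item[(i)] For each $d$ there is one explicit continuous formula in the moments of order at most four whose iterates converge, eventually quadratically, from every initial guess (Theorem~\ref{positive}). This holds whenever $E$ is interior to the set of possible averages. There may be infinitely many outcomes and the observables may be unbounded, as long as the partition function is finite everywhere.

\item[(ii)] The maximum entropy state is unchanged when the constraints are replaced by invertible linear combinations of themselves, and so is Newton's step. For $d\geq2$, every rule with this invariance that uses finitely many moments, and is either continuous or never points uphill, fails on some finite problem when started at $\bot$ (Theorem~\ref{negative}). For $d=1$ there is an invariant rule that solves every finite problem (Proposition~\ref{one}).
\end{enumerate}

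The proof of (i) is not a descent argument, since the algorithm does overshoot. It rests on the fact that whenever the algorithm retraces its path, a certain condition number has at least doubled. We do not bound the number of steps, and we make no claim that the method is faster than a line search.

\section{Problems and rules}

We write $b=a-E$, so that the constraints say that $b$ has average zero.

\begin{definition}\em A \em problem \em consists of a probability measure $\pi$, the \em prior\em, and a measurable function $b$ with values in $\reals^d$ such that
\begin{enumerate}
\item[(i)] $Z(\lambda):=\int e^{\lambda\cdot b}\,d\pi$ is finite for all $\lambda\in\reals^d$, and
\item[(ii)] $\pi(v\cdot b>0)>0$ for every nonzero $v\in\reals^d$.
\end{enumerate}
It is \em classical \em if $\pi$ is the uniform state $\bot$ on a finite set.
\end{definition}

For a classical problem (i) is automatic, and (ii) says that $E$ lies in the interior of the convex hull of the values of $a$. Each $\lambda$ determines the state $e^{\lambda\cdot b}\pi/Z(\lambda)$, and we write $\langle\cdot\rangle_\lambda$ or just $\langle\cdot\rangle$ for averages in this state. Put
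\[f=\log Z,\qquad g=\nabla f=\langle b\rangle,\qquad H=\nabla^2f.\]
Thus $H$ is the covariance matrix of $b$. By (ii), $H$ is positive definite and the convex function $f$ tends to infinity along every ray, so its sublevel sets are compact. Hence $g$ has exactly one zero $\lambda^*$. As is well known, the corresponding state is the \em maximum entropy state\em, entropy being taken relative to $\pi$; see~\cite{martin} for a careful proof with one observable. Finding $\lambda^*$ also includes maximum likelihood estimation in logistic and Poisson regression, when the estimate exists and is unique.

\begin{definition}\em A \em rule of order $k$ \em is a function $F$ that assigns a vector in $\reals^d$ to the list of moments of order at most $k$ of any distribution on $\reals^d$ with finite moments and invertible covariance. On a given problem it defines the iteration
\[\Phi(\lambda)=\lambda+F\big((\langle b^\beta\rangle_\lambda)_{|\beta|\leq k}\big).\]
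The rule is \em descending \em if $F\cdot\langle b\rangle\leq0$ always. It is \em invariant \em if replacing $b$ by $Mb$, for an invertible matrix $M$, replaces $F$ by $(M^{\mathsf T})^{-1}F$.
\end{definition}

In terms of states, a rule multiplies the current probabilities by $e^{F\cdot b}$ and renormalizes. Invariance means that the result depends on the information we have and not on the basis used to write it down. A rule knows neither $\lambda$ nor the number of outcomes.

\section{One observable}

Whether Newton's method works for $d=1$ depends on how the equation is written. Take two outcomes with values $1$ and $3$, and $E=2$. Applied to $\sum(a-E)e^{\lambda a}=e^{3\lambda}-e^\lambda=0$, it subtracts at least $1$ whenever $e^{2\lambda}<1/3$, and so diverges. Applied to $g(\lambda)=\tanh\lambda=0$, it gives $\lambda\mapsto\lambda-\frac12\sinh2\lambda$, which diverges for $|\lambda|\geq2$. But it does work for the equation $Z'(\lambda)=0$. This is an instance of known results on Newton's method for functions with convex derivative; compare~\cite{thorlund}.

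\begin{proposition}\label{one}
For $d=1$, the invariant rule $F=-\langle b\rangle/\langle b^2\rangle$ converges to $\lambda^*$ on every classical problem, from every initial guess.
\end{proposition}
{\bf Proof}. The step $-Z'/Z''$ is continuous, has finite limits at $\pm\infty$, and points toward $\lambda^*$. So $\Phi$ maps every long enough interval centered at $\lambda^*$ into itself. If $\Phi$ exchanged two points $y<z$, then
\[Z'(z)-Z'(y)=(z-y)(Z''(y)+Z''(z)).\]
But $Z''$ is positive and convex, so the left side is at most half the right. By Coppel's theorem~\cite{coppel}, if a continuous map of a compact interval has no orbit of period two, then all its orbits converge to fixed points. The only fixed point is $\lambda^*$.
\endproof\newline

\begin{remark}\em Nothing like this holds for all smooth convex functions $f$ with $f''>0$. Suppose a step depending continuously on $f',\ldots,f^{(k)}$ always led to the minimizer. It must vanish where $f'=0$. By continuity, for small $h>0$ it equals $h$ at some list of derivatives with $f'<0$, and $-h$ at some list with $f'>0$. Some $f$ with $f''>0$ has these derivatives at $0$ and at $h$, and then the iteration cycles. For other pathologies of smooth convex functions, see~\cite{bp}.
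\end{remark}

\section{An algorithm for several multipliers}

Let $\reals^j$ denote the span of the first $j$ coordinate vectors. At a point $\lambda$, apply the Gram--Schmidt process to the coordinate vectors, using the inner product $v\cdot Hv'$. This gives an orthonormal basis $u_1,\ldots,u_d$ in which $u_j\in\reals^j$ has $j$-th coordinate $\ell_j>0$. Set
\[\gamma_j=g\cdot u_j,\qquad \nu_j=(\gamma_1^2+\cdots+\gamma_j^2)^{1/2},\qquad\nu_0=0.\]
Newton's step for $g=0$ is $-\sum_j\gamma_ju_j$. We shrink its coefficients.

\begin{definition}\label{rule}\em Fix a positive integer $N$. Put
\[K=2+\langle|b|^4\rangle+\mathrm{tr}\,H^{-1},\qquad T=K^N,\]
and define
\[\Phi(\lambda)=\lambda-\sum_{j=1}^d\theta_ju_j,\qquad
\theta_j=\sgn(\gamma_j)\,\frac{\max\{0,\,|\gamma_j|-T\nu_{j-1}^2\}}{1+T|\gamma_j|}.\]
The \em level \em of $\lambda$ is the largest $j$ with $\theta_j\neq0$, or $0$ if there is none.
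\end{definition}

This is a continuous rule of order four. With $T=0$ it would be Newton's method. The denominator is a damping factor like that of Nesterov and Nemirovskii~\cite{nn}. The numerator makes each constraint wait until the earlier ones are nearly satisfied. Treating equations one at a time is itself an old idea~\cite{brown}.

At a point of level $j\geq1$, the map $\Phi$ changes coordinate $j$ by $-\theta_j\ell_j$ and leaves the later coordinates alone. The first nonzero $\gamma_j$ has $\theta_j\neq0$, so $\lambda^*$ is the only point of level $0$.

We follow the iteration by means of the \em scale\em
\[S=\max\{2,\ \langle|b|^3\rangle,\ \|H^{-1}\|\}\leq K.\]
The eigenvalues of $H$ lie in $[1/S,S]$, and $|g|\leq S^{1/3}$. It follows that $S^{-1/2}\leq\ell_j\leq|u_j|\leq S^{1/2}$ and $\nu_d\leq S$. A vector $v\in\reals^j$ can be written $\sum_{i\leq j}c_iu_i$, where $|c|\leq S^{1/2}|v|$ and $c_j=u_j\cdot Hv=v_j/\ell_j$. Hence
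\begin{equation}\label{expand}
|g\cdot v|\leq S^{1/2}\nu_j|v|\qquad\mbox{and}\qquad|g\cdot v-\gamma_jv_j/\ell_j|\leq S^{1/2}\nu_{j-1}|v|.
\end{equation}
Since $|\theta_j|\leq1/T$, all steps are short:
\begin{equation}\label{short}
|\Phi(\lambda)-\lambda|\leq dS/T.
\end{equation}
Finally, if $\theta_j\neq0$, then
\begin{equation}\label{ready}
T\nu_{j-1}^2<|\gamma_j|\leq S,
\end{equation}
and the step falls short of Newton's by a definite margin:
\begin{equation}\label{margin}
|\gamma_j|-|\theta_j|=\frac{T\nu_j^2}{1+T|\gamma_j|}\geq\frac12\min\{T\nu_j^2,\,\nu_j\}.
\end{equation}

When two points $y,z$ are being discussed, we write
\[\delta=z-y,\qquad r=|\delta|,\qquad R=\max\{S(y),S(z)\}.\]
The notation $X\lesssim Y$ means $X\leq R^cY$, where $c$ depends only on $d$ and in particular not on $N$. Because $R\geq2$, this absorbs constant factors.

The next lemma contains all that we need to know about partition functions. Its second part says that nothing can hide \em between \em two nearby points of moderate scale. Its third part says that the scale, which can rise abruptly, cannot fall abruptly.

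\begin{lemma}\label{facts} For every problem and all $y,z\in\reals^d$:
\begin{enumerate}
\item[(i)] $(g(z)-g(y))\cdot\delta\geq\min\{r,r^2\}/(32S(y)^3)$.
\item[(ii)] If $r\leq1/R$, then $\|H(z)-H(y)\|\lesssim r$ and $|g(z)-g(y)-H(y)\delta|\lesssim r^2$.
\item[(iii)] If $r\leq K(y)^{-c_0}$, then $S(z)\geq S(y)/2$. Here $c_0$ depends only on $d$.
\end{enumerate}
\end{lemma}
{\bf Proof}. (i) Assume $r>0$. Let $S=S(y)$, $h=(b-g(y))\cdot\delta/r$ and $\psi(t)=\log\langle e^{th}\rangle_y$. Then $\langle h\rangle_y=0$, $\langle h^2\rangle_y\geq1/S$ and $\langle|h|^3\rangle_y\leq8S$. Since $e^s\geq1+s+s^2/2+s^3/6$ for all real $s$, we have
\[\psi(t)\geq\log\Big(1+\frac{t^2}{3S}\Big)\geq\frac{t^2}{4S}\qquad\mbox{for }0\leq t\leq\frac1{8S^2}.\]
Take $t=\min\{r,1/(8S^2)\}$. By convexity, the left side of (i) is $r\psi'(r)\geq r\psi(t)/t\geq rt/(4S)$.

(ii) The function $f$ is convex and $|g|\leq R$ at both ends of the segment from $y$ to $z$. So $f$ varies by at most $Rr\leq1$ on the segment. The function
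\[Z(\lambda)\langle|b|^3\rangle_\lambda=\int|b|^3e^{\lambda\cdot b}\,d\pi\]
is convex too, so $\langle|b|^3\rangle\leq eR$ on the whole segment. The third derivatives of $f$ are third central moments, so they are at most $8eR$ there in unit directions. Now use Taylor's theorem.

(iii) We may assume $S(z)\leq S(y)$ and $S(y)>2$. Write $S=S(y)=R$ and $K=K(y)$, and take $c_0$ large. If $S=\|H(y)^{-1}\|$, then by (ii) the least eigenvalue of $H(z)$ is at most $1/S+K^cr\leq2/S$. If $S=\langle|b|^3\rangle_y$, then
\[\langle|b|^3\rangle_z\geq e^{-Kr}\langle|b|^3(1-r|b|)\rangle_y\geq e^{-Kr}(S-Kr)\geq S/2.\]
In both cases $S(z)\geq S/2$.
\endproof\newline

\section{Why it cannot go back and forth}

Let $A=2^d$. Call $y$ and $z$ \em comparable \em if $S(y)/S(z)\in[1/A,A]$. In that case $R\leq\min\{S(y),S(z)\}^{d+1}$, so
\[T(y),\,T(z)\geq R^{N/(d+1)}.\]
\em Throughout this section, $N$ is sufficiently large in terms of $d$ alone. \em For comparable points, a fixed positive power of $T(y)$ or $T(z)$ therefore exceeds any factor hidden in $\lesssim$. Also, by (\ref{short}), the step from any $\lambda$ has length at most $K(\lambda)^{-c_0}\leq1$.

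\begin{lemma}\label{opposite}
Let $y,z$ be comparable points of level $j\geq1$ with $z-y\in\reals^j$. Suppose $\Phi$ increases coordinate $j$ at $y$ and decreases it at $z$. Then the intervals $[y_j,\Phi(y)_j]$ and $[\Phi(z)_j,z_j]$ are disjoint.
\end{lemma}
{\bf Proof}. Suppose they meet. Let $T_0=\min\{T(y),T(z)\}$ and $\nu=\max\{\nu_j(y),\nu_j(z)\}>0$. By (\ref{short}), $|\delta_j|\lesssim1/T_0$. Lemma~\ref{facts}(i), the second part of (\ref{expand}), and (\ref{ready}) give
\[\min\{r,r^2\}\lesssim T_0^{-1/2}r+T_0^{-1}.\]
This forces $r<1$, and then $r\lesssim T_0^{-1/2}$. In particular $r\leq1/R$. Using the first part of (\ref{expand}) instead, we get $r^2\lesssim\nu r$, so $r\lesssim\nu$.

Let $\bar g$ and $\bar H$ be the parts of $g$ and $H$ belonging to the first $j$ coordinates, and let
\[P(y)=y-\bar H(y)^{-1}\bar g(y)=y-\sum_{i\leq j}\gamma_i(y)u_i(y)\]
be the result of Newton's step in these coordinates. Then
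\[P(z)-P(y)=\big[\delta-\bar H(y)^{-1}(\bar g(z)-\bar g(y))\big]+\big(\bar H(y)^{-1}-\bar H(z)^{-1}\big)\bar g(z).\]
By Lemma~\ref{facts}(ii),
\[|P(z)-P(y)|\lesssim r^2+r\nu\lesssim\min\{\nu^2,\,T_0^{-1/2}\nu\}\leq T_0^{-1/2}\min\{T_0\nu^2,\,\nu\}.\]
On the other hand, since the intervals meet,
\[P(z)_j\leq\Phi(z)_j\leq\Phi(y)_j\leq P(y)_j.\]
The first and last gaps are $\ell_j(|\gamma_j|-|\theta_j|)$, evaluated at $z$ and at $y$. So (\ref{margin}) gives $\min\{T_0\nu^2,\nu\}\lesssim|P(z)-P(y)|$. Hence $T_0^{1/2}\lesssim1$, a contradiction.
\endproof\newline

Thus opposite steps over the same ground have very different scales. We next show that it is the later one whose scale is larger. A \em walk \em is a finite or infinite sequence of reals $t_0,t_1,\ldots$ with $t_{i+1}\neq t_i$. Its $i$-th step \em crosses \em $t$ if $t$ lies strictly between $t_i$ and $t_{i+1}$. We only consider points $t$ that are not terms of the walk.

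\begin{lemma}\label{walk}
Give the $i$-th step of a walk a weight $S_i>0$. Suppose that
\begin{enumerate}
\item[(i)] $S_{i+1}\geq S_i/A$, and
\item[(ii)] if steps $i$ and $i'$ have opposite directions and their closed intervals meet, then $S_{i'}/S_i\notin[1/A,A]$.
\end{enumerate}
If $i<i'$ are successive crossings of a point $t$, then $S_{i'}>AS_i$.
\end{lemma}
{\bf Proof}. Successive crossings have opposite directions, so by (ii) it is enough to prove $S_{i'}\geq S_i/A$. We use induction on $i'-i$. The case $i'=i+1$ is (i).

Let $i'\geq i+2$, and by symmetry let step $i$ go up. Put $\tau=\min\{t_{i+1},\ldots,t_{i'}\}>t$. Choose $t'>\tau$, not a term of the walk, below all those of $t_{i+1},\ldots,t_{i'}$ that exceed $\tau$. Adjacent terms cannot both equal $\tau$. So at least two of the steps $i,\ldots,i'$ cross $t'$, the first being some $l\in\{i,i+1\}$ and the last some $l'\in\{i'-1,i'\}$. The walk visits $\tau$ between steps $i$ and $i'$, so these two are not successive crossings of $t'$. The induction hypothesis therefore applies to each successive pair of crossings from $l$ to $l'$, and gives $S_{l'}>AS_l$. By (i),
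\[S_{i'}\geq S_{l'}/A>S_l\geq S_i/A.\]
This completes the induction.
\endproof\newline

We want to apply this to the steps of a given level, and Lemma~\ref{opposite} supplies (ii). The difficulty is (i). Two consecutive steps of one level may be separated by a long run of lower steps, during which the scale might be halved again and again. The next two lemmas rule this out.

\begin{lemma}\label{away}
Let $y$ have level greater than $j\geq1$, and let $y'=\Phi(y)$. Suppose that $z\in y'+\reals^j$ has level $j$, and that $S(y)/A\leq S(z)<S(y)/2$. Then $z_j\neq y'_j$, and the step from $z$ moves coordinate $j$ in the direction of $y'_j$.
\end{lemma}
{\bf Proof}. Put $\delta'=z-y'\in\reals^j$, and suppose to the contrary that $\gamma_j(z)\delta'_j\leq0$. Let $\varepsilon=T(y)^{-1/2}$ and $\mu=\nu_{j-1}(z)$. By (\ref{short}) and (\ref{ready}),
\[|\delta-\delta'|\lesssim\varepsilon^2,\qquad\nu_j(y)\lesssim\varepsilon,\qquad\mu\lesssim T(z)^{-1/2}.\]
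By (\ref{expand}), $g(z)\cdot\delta'\lesssim\mu|\delta'|$ and $|g(y)\cdot\delta'|\lesssim\varepsilon|\delta'|$. So Lemma~\ref{facts}(i) gives
\[\min\{r,r^2\}\lesssim(\mu+\varepsilon)r+\varepsilon^2.\]
As before, this forces $r<1$, then $r\lesssim\mu+\varepsilon$, and so $r\leq1/R$.

By Lemma~\ref{facts}(ii) with the points exchanged, $|g(y)-g(z)+H(z)\delta|\lesssim r^2$. Take the dot product with $u_j(z)$. Since $|g(y)\cdot u_j(z)|\lesssim\varepsilon$, we obtain
\[|\gamma_j(z)-\delta'_j/\ell_j(z)|\lesssim\varepsilon+\mu^2.\]
By our assumption on signs, the left side is at least $|\gamma_j(z)|$, which exceeds $T(z)\mu^2$. Thus $T(z)\mu^2\lesssim\varepsilon+\mu^2$, and so $\mu^2\leq\varepsilon$. Then $r\lesssim\varepsilon^{1/2}=K(y)^{-N/4}$. Since $R\leq K(y)$, Lemma~\ref{facts}(iii) applies and gives $S(z)\geq S(y)/2$, a contradiction.
\endproof\newline

\begin{lemma}\label{barrier}
Let $0\leq j<d$ and $m\geq1$. If $y$ has level greater than $j$, and $\Phi^l(y)$ has level at most $j$ for $0<l<m$, then
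\[S(\Phi^m(y))\geq2^{-j-1}S(y).\]
\end{lemma}
{\bf Proof}. We use induction on $j$. Points of level $0$ are fixed, so for $j=0$ we have $\Phi^m(y)=\Phi(y)$, and Lemma~\ref{facts}(iii) applies.

Let $j\geq1$, and list in order the points $v_0,\ldots,v_p$ of level exactly $j$ among the $\Phi^l(y)$ with $0<l<m$. If there are none, the case $j-1$ applies. Otherwise, the case $j-1$ shows that in the list
\[y,\ v_0,\ \ldots,\ v_p,\ \Phi^m(y)\]
each scale is at least $2^{-j}$ times the one before. So it suffices to prove that $S(v_i)\geq S(y)/2$ for all $i$.

Steps of lower level do not change coordinate $j$. Hence the numbers $t_i=(v_i)_j$, followed by $t_{p+1}=\Phi(v_p)_j$, form a walk with $t_0=\Phi(y)_j$ and $t_{i+1}=\Phi(v_i)_j$. With the weights $S(v_i)$ it satisfies both hypotheses of Lemma~\ref{walk}, the second by Lemma~\ref{opposite}.

Suppose $i$ is the first index with $S(v_i)<S(y)/2$. Then $S(v_i)\geq2^{-j-1}S(y)\geq S(y)/A$. By Lemma~\ref{away}, $t_i\neq t_0$ and step $i$ heads toward $t_0$. So it crosses a point between $t_0$ and $t_i$, which an earlier step must also have crossed. By Lemma~\ref{walk}, $S(v_l)<S(v_i)$ for some $l<i$. This contradicts the choice of $i$.
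\endproof\newline

\begin{theorem}\label{positive}
For each $d\geq1$ there is an $N_0$, depending only on $d$, with the following property. If $N\geq N_0$, then for every problem and every initial guess $\lambda\in\reals^d$, the iterates $\Phi^m(\lambda)$ of Definition~\ref{rule} converge to $\lambda^*$. The convergence is eventually quadratic.
\end{theorem}
{\bf Proof}. First, every orbit is bounded. Suppose the coordinates after the $j$-th are bounded along an orbit, which is vacuous for $j=d$. For a point $y$ of the orbit, let $z$ minimize $f$ on $y+\reals^j$. Then $f(z)\leq f(0,\ldots,0,y_{j+1},\ldots,y_d)$, so $|z|\leq B$ for a constant $B$ independent of $y$. If $|y_j|\geq B+1$, then $r\geq1$. Since $g(z)\cdot\delta=0$, Lemma~\ref{facts}(i) gives
\[g(y)\cdot(y-z)\geq r/(32S(y)^3).\]
If $y$ had level greater than $j$, or had level $j$ with $\gamma_j(y)(y_j-z_j)\leq0$, then (\ref{expand}) and (\ref{ready}) would bound the left side by $S(y)T(y)^{-1/2}r$, which is too small. So coordinate $j$ either stays fixed or moves in the direction of $z_j$. All steps have length at most $1$, so coordinate $j$ is bounded too. By downward induction the orbit is bounded.

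Let $\Omega$ be the closure of the orbit of $\lambda$. It is compact and $\Phi(\Omega)\subseteq\Omega$. We claim that for each $j=d,\ldots,0$, some orbit in $\Omega$ consists of points of level at most $j$. This is clear for $j=d$. Take such an orbit for some $j\geq1$. Its steps of level $j$ form a walk in coordinate $j$, and by Lemmas~\ref{barrier} and~\ref{opposite} their scales satisfy the hypotheses of Lemma~\ref{walk}. So, apart from the countably many terms of the walk, each real number is crossed at most $\log_2\max_\Omega S$ times. The walk lies in a bounded interval, so its total length, which is the integral of the number of crossings, is finite. Hence coordinate $j$ converges, while the later coordinates are constant. If $w$ is a limit point of this orbit, then so are all its iterates. They therefore agree in coordinates $j,\ldots,d$, and have level less than $j$. This proves the claim.

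The case $j=0$ says that $\lambda^*\in\Omega$. Finally, $|\gamma_j-\theta_j|\leq T\nu_j^2$, by (\ref{margin}) when $\theta_j\neq0$ and by definition otherwise. So near $\lambda^*$, the point $\Phi(y)$ differs from the result of Newton's step by $O(|y-\lambda^*|^2)$. Since $H(\lambda^*)$ is invertible,
\[|\Phi(y)-\lambda^*|=O(|y-\lambda^*|^2).\]
The orbit of $\lambda$ comes arbitrarily close to $\lambda^*$, so it converges, and does so quadratically.
\endproof\newline

In particular, on a classical problem the iterates of $\bot$ converge to the maximum entropy state.

\section{From bottom back to bottom}

We now show that invariance has to be given up. Let $Q=(0,\infty)^2$, and write $\|\xi\|=\xi_1+\xi_2$ for $\xi\in Q$. Fix $k\geq2$. The \em model moments \em are the moments of order at most $k$ of $-\xi$, where $\xi$ has density $e^{-\|\xi\|}$ on $Q$. Their significance is that the partition function
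\[\int_Qe^{-\xi\cdot p}\,d\xi=\frac1{p_1p_2}\]
presents these same moments, in a suitable basis, at every point $p\in Q$. An invariant rule can therefore only multiply $p$ by a constant $q$ at each step. We will join three such trajectories into a triangle. To correct the errors this causes, we need an interpolation lemma that is uniform in the number of steps. Its proof follows the usual Fourier method for the stability of translates~\cite{jm}.

\begin{lemma}\label{interpolate}
Let $q>1$. There is a bounded linear map taking each bounded real array $(e_{i\beta})$, where $i\in\mathbb Z$ and $|\beta|\leq k$, to a bounded continuous real function $h$ on $Q$ with
\[\int_Qh(q^{-i}\xi)\,\xi^\beta e^{-\|\xi\|}\,d\xi=e_{i\beta}\qquad\mbox{for all }i,\beta.\]
Both spaces carry the supremum norm.
\end{lemma}
{\bf Proof}. Put $\varphi_\beta(\xi)=\|\xi\|^2\xi^\beta e^{-\|\xi\|}$. The measure $d\omega=d\xi/\|\xi\|^2$ is invariant under dilations, and the integral above equals $\int h(\xi)\varphi_\beta(q^i\xi)\,d\omega$. We look for $h$ in the form $\sum_{i,\beta}c_{i\beta}\varphi_\beta(q^i\xi)$. Since $\varphi_\beta=O(\min\{\|\xi\|,1/\|\xi\|\})$, the map $c\mapsto h$ is bounded. The equations become $e_i=\sum_{i'}G_{i-i'}c_{i'}$, where the matrices
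\[(G_i)_{\beta\beta'}=\int_Q\varphi_\beta(q^i\xi)\varphi_{\beta'}(\xi)\,d\omega\]
decay exponentially in $|i|$. It suffices to show that $\widehat G(\zeta)=\sum_i\zeta^iG_i$ is invertible for $|\zeta|=1$. Its inverse is then smooth on the circle, so it has summable Fourier coefficients, and convolution with these gives $c$ from $e$.

Now $\widehat G(\zeta)$ is the Gram matrix of the functions $\sum_i\zeta^i\varphi_\beta(q^i\xi)$ on the region $1\leq\|\xi\|<q$. If it were singular, a nontrivial combination of these functions would vanish there, and so by dilation on all of $Q$. Restricting to a suitable ray, we would have
\[\sum_i\zeta^i\chi(q^it)=0\quad(t>0),\qquad\chi(t)=t^2P(t)e^{-t},\]
for a nonzero polynomial $P$. The Laplace transform $\widehat\chi(s)$ is a nonzero rational function, is $O(|s|^{-3})$ at infinity, and has its only pole at $-1$. The transform of the sum is $\sum_i\zeta^iq^{-i}\widehat\chi(q^{-i}s)$. This series defines a meromorphic function on $\mathbb C\setminus\{0\}$ with a pole at $-1$, so it cannot vanish for all $s>0$.
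\endproof\newline

We also use the averaging theorem of Seymour and Zaslavsky~\cite{sz}: given finitely many continuous integrable functions on a path connected space carrying a probability measure of full support, there is a finite set over which the plain average of each function equals its integral.

\begin{proposition}\label{triangle}
Let $q>1$. There is a classical problem with $d=2$, and a closed sequence of multipliers beginning and ending at $0$, with the following property. At each of them there are affine coordinates $w$, centered there, in which the moments are the model moments and the next multiplier is $w=(q-1,q-1)$.
\end{proposition}
{\bf Proof}. Take a triangle with vertices $V_0=0$, $V_1$, $V_2$ and barycentric coordinates $\tau_0,\tau_1,\tau_2$, indexed modulo $3$. Let $m$ be a large integer and $L=q^m$. Implied constants will depend on $q$ and $k$ but not on $m$. For each $s$, define affine coordinates $p^s=(p^s_1,p^s_2)$ on the plane by
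\[p_1^s=1+(L-1)\tau_{s+1}+L^2\tau_{s+2},\qquad p_2^s=1+(L-1)\tau_{s+1}+2L^2\tau_{s+2}.\]
Let $\lambda_{s,i}$ be the point where $p^s=(q^i,q^i)$. As $i$ runs from $0$ to $m$, it moves along the side from $V_s$ to $V_{s+1}$, so that $\lambda_{s,m}=\lambda_{s+1,0}$. Our sequence consists of the $3m$ points $\lambda_{s,i}$ with $0\leq i<m$. At $\lambda_{s,i}$, define $w$ by $p^s=q^i(1+w_1,1+w_2)$. The next point is then $w=(q-1,q-1)$.

For bounded functions $h_0,h_1,h_2$ to be chosen, set
\[Z=Z_0+Z_1+Z_2,\qquad Z_s(\lambda)=\int_Q(1+h_s(\xi))\,e^{-\xi\cdot p^s(\lambda)}\,d\xi.\]
These are finite near the triangle. At $\lambda_{s,i}$, a change of variables gives
\begin{equation}\label{own}
q^{2i}(-\partial_w)^\beta Z_s=\int_Q\xi^\beta e^{-\|\xi\|}\,d\xi+\int_Qh_s(q^{-i}\xi)\,\xi^\beta e^{-\|\xi\|}\,d\xi.
\end{equation}

The other two terms of $Z$ are small at this point. Indeed, there we have $\tau_{s+2}=0$, $\tau_{s+1}=(q^i-1)/(L-1)$ and $\tau_s\geq1-1/q$. So both coordinates of $p^{s+1}$ are at least $(1-1/q)L^2$, and both coordinates of $p^{s+2}$ are at least $(L-1)q^i$. All four are therefore at least $(1-1/q)Lq^i$. Moreover, the formulas
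\[\tau_{s+2}=\frac{p^s_2-p^s_1}{L^2},\qquad\tau_{s+1}=\frac{2p^s_1-p^s_2-1}{L-1}\]
show that the barycentric coordinates have $w$-derivatives $O(q^i/L)$. Hence $p^{s+1}$ and $p^{s+2}$ have $w$-derivatives $O(Lq^i)$. Differentiating under the integral and rescaling $\xi$ by $Lq^i$, we find that for $s'\neq s$ and $|\beta|\leq k$,
\begin{equation}\label{other}
q^{2i}\,\Big|\partial_w^\beta\int_Qh(\xi)e^{-\xi\cdot p^{s'}}d\xi\Big|=O(L^{-2})\sup|h|.
\end{equation}

Let $e=(e^s_{i\beta})$ be an unknown array, with $0\leq i<m$ and extended by zero to other $i$. Let $h_s$ be the function that Lemma~\ref{interpolate} assigns to $e^s$. We require the last term of (\ref{own}), which is $e^s_{i\beta}$, to cancel the contribution of the other two terms of $Z$. By (\ref{other}), this is a linear system $e=e'+\mathcal Ee$, where the array $e'$ and the operator $\mathcal E$ both have norm $O(L^{-2})$. For large $m$ it has a solution with $|h_s|\leq1/2$. At each point of the sequence, $q^{2i}Z$ then has exactly the model moments as its $w$-derivatives of order at most $k$. In particular $Z(0)=1$.

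Since $1+h_s>0$ and the $p^s$ are affine, $Z(\lambda)=\int e^{\lambda\cdot b}\,d\rho(b)$ for a probability measure $\rho$ on $\reals^2$. Its support is a union of three closed cones with apex $0$, and so is path connected. Apply the averaging theorem to the functions $b^\beta e^{\lambda_{s,i}\cdot b}$ with $|\beta|\leq k$. It replaces $\rho$ by the uniform state on a finite set, without changing these moments at any point of the sequence.

It remains to see that $0$ is interior to the convex hull of this set. The hull contains the three means $g(V_s)=-\nabla(p^s_1+p^s_2)$. They sum to zero because $\tau_0+\tau_1+\tau_2=1$. They are nonzero and are permuted cyclically by a linear map of order three with no real eigenvalue, so they span the plane. Hence $0$ is interior to the triangle they form.
\endproof\newline

\begin{theorem}\label{negative}
Let $d\geq2$, and let $F$ be an invariant rule of any finite order. If $F$ is continuous or descending, then there is a classical problem on which the iterates of $\bot$ do not converge to the maximum entropy state. If $F$ is descending, the problem can be chosen so that $\bot$ is periodic.
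\end{theorem}
{\bf Proof}. We may assume that the order is $k\geq2$, and we first reduce to $d=2$. Extend a problem in two observables by $d-2$ independent uniform signs. Changing one of these signs preserves the moments, so by invariance the additional multipliers stay at $0$. The first two multipliers follow an invariant rule of order $k$, which is continuous or descending when $F$ is.

So let $d=2$. If a list of moments is unchanged by exchanging the two observables, invariance forces $F=(\eta,\eta)$ there for some number $\eta$. Let $\eta_0$ be its value at the model moments, whose mean is $(-1,-1)$.

If $\eta_0>0$, use Proposition~\ref{triangle} with $q=1+\eta_0$. By invariance, the rule sends each multiplier of the closed sequence to the next, and none of them has $g=0$. If $\eta_0=0$, use the same proposition with any $q$. Then $\bot$ is fixed, although $g(0)\neq0$. A descending rule has $\eta_0\geq0$, so this settles that case.

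Finally, let $F$ be continuous with $\eta_0<0$. Consider the problem in which $b$ takes the three values $(1,0)$, $(0,1)$ and $(-2,-2)$. The iterates of $0$ lie on the diagonal, $\lambda^*$ lies on its positive half, and the mean is negative at diagonal points before $\lambda^*$. So either the rule fails on this problem, or $\eta>0$ for some symmetric distribution with negative mean. In the second case, mix in a little of the standard Gaussian so that this distribution has full support and still has $\eta>0$. By the intermediate value theorem, some proper mixture of it with the model distribution has $\eta=0$. This mixture has full support and negative mean. Apply the averaging theorem to the monomials of degree at most $k$, together with four nonnegative bump functions, one supported in each open quadrant. The resulting finite set meets every open quadrant, so it defines a classical problem. In this problem $\bot$ is fixed and $g(0)\neq0$.
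\endproof\newline

The theorem applies to Newton's method for $\nabla Z=0$, so Proposition~\ref{one} does not extend to two observables. It applies to Newton's method for $g=0$, to either method multiplied by any nonnegative function of the Newton decrement $\nu_d$, and to Chebyshev's method and its higher order analogues. The restriction to finite order matters, since Newton's method with exact line search is invariant and does converge.

\section{Etc.}

What we believe to be new here is the rule of Definition~\ref{rule}, with the crossing argument that proves its convergence, and the impossibility of an invariant rule. The results on one observable are included for comparison.

Martin~\cite{martin} suggested reading the iterates of $\bot$ as a process of inference, in which probabilities are revised step by step in the light of what we know. On this reading, the two theorems say that such a process can run on four moments alone, but that its intermediate conclusions must depend on how the information was presented, even though its final conclusion does not. Some questions remain.

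\begin{enumerate}
\item[(i)] How much invariance can be kept? Apart from the number $T$, our rule depends only on the chain of spaces spanned by the first $j$ constraints. Perhaps $T$ can be replaced by a power of the kurtosis, so that only the order of the information matters and not its units.

\item[(ii)] Two moments suffice for classical problems in one observable, and four suffice in general. We do not know whether the mean and covariance are always enough.

\item[(iii)] Theorem~\ref{negative} gives one bad problem for each rule. A closer analogue of McMullen's theorem would give, for smooth rules, an open set of them.

\item[(iv)] Is there a rule for quantum states? Our proof uses the convexity of $\lambda\mapsto\int|b|^3e^{\lambda\cdot b}\,d\pi$, and we know of no substitute when the observables do not commute.
\end{enumerate}

\end{document}
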